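# The price of canonical SDD: tight bounds for TDD and incidence treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of canonical Sentential Decision Diagrams (SDD) when the vtree may be chosen freely. For CNF formulas of size $n$ and incidence treewidth $k$, we show that the worst-case size is $n^{\Theta(k)}$ whenever $c\log\log n\le k\le n^{\varepsilon}$, for suitable constants $c,\varepsilon>0$. Non-canonical SDD of size $2^{O(k)}n$ always exist. For a bound of the form $\varphi(k)\,n^{O(1)}$ on canonical SDD, a doubly exponential $\varphi$ is necessary and sufficient. For $k=\Theta(\log n)$, our hard formulas compile bottom-up into Tree Decision Diagrams (TDD) in polynomial time on an explicit vtree. It follows that translating a TDD of size $N$ into a canonical SDD requires size $N^{\Theta(\log N)}$ in the worst case. This answers a question of Capelli, Choi, Mengel, Muñoz and Van den Broeck.

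## 1 Introduction

*Knowledge compilation* compares data structures for Boolean functions by their size and by the operations they support [12]. A property that matters greatly to implementations is *canonicity*: if every function has a single representation, equal intermediate results are recognized and shared. OBDD [6] are canonical once a variable order is fixed. SDD [11] replace the order by a tree, called a vtree, and are canonical once they are compressed and trimmed.

Compression has a cost. Van den Broeck and Darwiche [19] showed that, on a fixed vtree, it can enlarge an SDD exponentially. Compilers do not keep the vtree fixed, however [9], and a good vtree sometimes removes the cost altogether. The main example is Darwiche's theorem that a CNF formula of size $n$ and *primal* treewidth $k$ has a canonical SDD of size $2^{O(k)}n$ [11]. For *incidence* treewidth, which also allows long clauses, the work of Bova and Szeider [5] gives a bound that is linear in $n$ but triply exponential in $k$.

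Capelli, Choi, Mengel, Muñoz and Van den Broeck [8] recently proposed Tree Decision Diagrams (TDD), whose canonical form is also minimal. They showed that canonical SDD can be exponentially smaller than TDD, and that every TDD translates into an SDD of quadratic size. That SDD is not compressed, and they asked whether a polynomial translation into *canonical* SDD exists. Their questions on simulation by OBDD and on vtree changes have since been answered [2, 13]. In particular, the simulation of Berkholz, Micun and Razgon [2] turns a TDD of size $N$ into a canonical SDD of size $N^{O(\log N)}$.

In this paper, we show that on both kinds of input, in the worst case, no choice of vtree lets canonical SDD improve on the bounds known for OBDD, apart from constants in the exponent.

- For CNF formulas of size $n$ and incidence treewidth $k$, with $c\log\log n\le k\le n^\varepsilon$, the worst-case size of the smallest canonical SDD is $n^{\Theta(k)}$ (Theorem 16). Without compression, size $2^{O(k)}n$ suffices.
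- The best possible dependence on $k$ in a bound $\varphi(k)n^{O(1)}$ is $2^{2^{\Theta(k)}}$ (Theorem 16). Thus incidence treewidth guarantees polynomial canonical SDD only up to $k=\Theta(\log\log n)$, while it guarantees polynomial SDD for $k=O(\log n)$.
- The bound $N^{O(\log N)}$ for translating TDD is optimal (Corollary 19). This holds even for CNF formulas that, on an explicit vtree, compile bottom-up into TDD in polynomial time under every clause order (Theorem 18).

Lower bounds of the form $n^{\Omega(k)}$ are known for OBDD [17] and for structured decision-DNNF [7]. They hold for constant $k$, where canonical SDD have linear size. The usual lower bounds for SDD over all vtrees come from communication complexity [1, 4, 16, 20]. These apply to uncompressed SDD as well, so they cannot suffice here. We use such arguments to constrain the vtree. We then show that compression makes the primes along one path of the vtree accumulate information about $\Omega(\log n)$ earlier choices.

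Section 2 fixes notation. Section 3 identifies functions that every compressed SDD must contain. Section 4 defines the hard formulas and Section 5 proves the lower bound. Sections 6 and 7 give the consequences for incidence treewidth and for TDD. Statements marked $(\star)$ are proved in the appendix.

## 2 Preliminaries

**Assignments and Boolean functions.** We write $[\ell]=\{1,\dots,\ell\}$ and take logarithms in base 2. The set of assignments of $X$ is $2^X$. The restriction of $\tau$ to $Y$ is $\tau|_Y$, and $\tau\times\sigma$ combines assignments with disjoint domains. For a function $f$ over $X$ and $\tau\in2^Y$, the *$Y$-subfunction* $f[\tau]$ maps $\sigma\in2^{X\setminus Y}$ to $f(\tau\times\sigma)$. We identify a function with its set of models.

**CNF formulas and treewidth.** The size $\|F\|$ of a CNF formula is its number of literal occurrences. Its *primal graph* joins variables that share a clause. Its *incidence graph* joins each clause to its variables. A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. The primal and incidence treewidth of $F$ are the least widths of decompositions of the two graphs.

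**Vtrees.** A *vtree* $T$ over $X$ is a rooted full binary tree, with left and right children distinguished, whose leaves are the variables of $X$. We write $X_t$ for the variables below a node $t$. Two nodes are *incomparable* if neither is in the subtree of the other. In that case, one lies to the left of the other. A node $t$ *splits* a set of variables if the set has elements both inside and outside $X_t$.

**SDD.** An SDD respecting $T$ is an acyclic circuit with one output and three kinds of gates.

- A *constant* respects every node of $T$.
- A *literal* respects every node $t$ such that $X_t$ contains its variable.
- A *decision gate* $\{(p_1,s_1),\dots,(p_j,s_j)\}$ is attached to an internal node $t$ and computes $\bigvee_i p_i\wedge s_i$. It respects $t$ and its ancestors. The *primes* $p_i$ respect the left child of $t$ and are satisfiable, pairwise disjoint and exhaustive. The *subs* $s_i$ respect the right child.

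The size $|C|$ counts gates and pairs. Counting only pairs does not affect our asymptotic bounds. An SDD is *compressed* if the subs of each decision gate compute distinct functions. The *canonical* SDD of a function for $T$ is obtained from a compressed one by removing trivial decision gates and sharing identical gates [11]. This does not increase the size, so we work with compressed SDD throughout. A reduced OBDD is, up to a constant factor in size, a compressed SDD on a vtree whose left children are all leaves.

Our lower bounds allow the vtree to contain extra variables. These are set to 0 in all assignments that we construct.

**TDD.** A TDD [8] has a set of gates at every vtree node. Gates at a leaf are literals or constants with disjoint models. A gate at an internal node is a disjunction of conjunctions of two gates, one from each child, and each such pair is used by at most one gate. The size is the number of pairs, and the width is the largest number of gates at a node.

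The *factor width* $\mathsf{fw}(f,T)$ is the largest number of satisfiable $X_t$-subfunctions of $f$ over all nodes $t$ [5, 8]. *Bottom-up compilation* conjoins the clauses of a formula one at a time and minimizes after each step. We use the following facts.

**Theorem 1** ([8, Sections 5 and 6]). *Let $T$ be a vtree over $X$. A satisfiable function $f$ has a TDD respecting $T$ of width $\mathsf{fw}(f,T)$ and size $O(|X|\,\mathsf{fw}(f,T)^2)$. Bottom-up compilation of a list of $m$ clauses takes time $m\,|X|\,\mathrm{poly}(w)$ if the conjunction of each prefix of the list has factor width at most $w$ with respect to $T$.*

## 3 Functions inside a compressed SDD

Fix a compressed SDD $C$ that computes $f$ and respects a vtree $T$ over $X$. For a node $t$, let $\mathcal G_t$ be the set of functions over $X_t$ that are constant, are computed by a gate respecting $t$, or are the negation of such a function. Then $f$ belongs to the set at the root, and
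$$|\mathcal G_t|\le 2|C|+2. \tag{1}$$

In a compressed decision gate, a prime contains *all* assignments that yield its sub. This is the only consequence of compression that we need.

**Lemma 2** $(\star)$. *Let $t$ have left child $t'$ and right child $t''$, and let $g\in\mathcal G_t$.*

1. *For every $\alpha\in2^{X_{t'}}$, we have $g[\alpha]\in\mathcal G_{t''}$.*
2. *For every function $s$ over $X_{t''}$, we have $\{\alpha\in 2^{X_{t'}} : g[\alpha]=s\}\in\mathcal G_{t'}$.*
3. *We have $\exists X_{t''}.\,g\in\mathcal G_{t'}$.*

We iterate the first two operations along a downward path $t_0,\dots,t_m$ of $T$. Write $X_i=X_{t_i}$, and let $Y_i=X_{i-1}\setminus X_i$ be the variables removed at step $i$. Step $i$ is a *left turn* if $t_i$ is a left child, and a *right turn* otherwise.

Let $g_0\in\mathcal G_{t_0}$ and $x\in2^X$ with $g_0(x|_{X_0})=1$. The *trace of $g_0$ along $x$* is the sequence of functions $g_i$ over $X_i$ defined by
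$$
g_i=\begin{cases}
g_{i-1}[x|_{Y_i}] & \text{at a right turn},\\[2pt]
\{\rho\in 2^{X_i} : g_{i-1}[\rho]=g_{i-1}[x|_{X_i}]\} & \text{at a left turn}.
\end{cases}
$$

**Lemma 3.** *The trace has the following properties.*

- *(a) $g_i\in\mathcal G_{t_i}$ and $g_i(x|_{X_i})=1$.*
- *(b) If $i\ge1$ and $g_i(\rho)=1$, then $g_{i-1}(x|_{Y_i}\times\rho)=1$. Consequently $g_0(x|_{X_0\setminus X_i}\times\rho)=1$.*
- *(c) Let $i\le j$, $V\subseteq X_j$ and $\alpha,\beta\in2^V$. If $g_i[\alpha]=g_i[\beta]$, then $g_j[\alpha]=g_j[\beta]$.*

*Proof.* Part (a) follows by induction from Lemma 2. At a right turn, (b) is the definition. At a left turn, evaluate the equal functions $g_{i-1}[\rho]$ and $g_{i-1}[x|_{X_i}]$ at $x|_{Y_i}$ and use (a). For (c), note that at either kind of turn, the value $g_j(\rho)$ depends on $\rho$ only through the function $g_{j-1}[\rho]$. The claim follows by induction on $j$. ∎

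Traces also give the familiar fooling set bound [4, 16] in the form we need.

**Corollary 4.** *Let $t$ be a node and $S$ a set of models of $f$. Suppose that $x|_{X_t}\times x'|_{X\setminus X_t}$ is not a model whenever $x,x'\in S$ are distinct. Then $|\mathcal G_t|\ge|S|$.*

*Proof.* Trace $f$ from the root to $t$ along each element of $S$. If $x$ and $x'$ yield the same final function, then (a) for $x$ and (b) for $x'$ show that $x|_{X_t}\times x'|_{X\setminus X_t}$ is a model. ∎

## 4 The hard formulas

Fix integers $r,\ell\ge2$ with $r\le2^\ell$ and $\ell\le2^r$, and put
$$h=16r,\qquad B=r\ell,\qquad M=\binom{2^\ell}{r}\le 2^B .$$
Let $\Omega=[\ell]\times\{0,1\}$. A *word* is a subset of $\Omega$ containing exactly one of $(i,0),(i,1)$ for each $i$. The complement $\bar c=\Omega\setminus c$ of a word is a word, and no word contains another. A subset of $\Omega$ *clashes* if it contains both $(i,0)$ and $(i,1)$ for some $i$.

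The construction rests on one observation. For a set $K=\{c_1,\dots,c_r\}$ of words, consider this property of $Q\subseteq\Omega$:
$$Q\cup A_1\cup\dots\cup A_r\ \text{ clashes for all nonempty } A_1\subseteq c_1,\dots,A_r\subseteq c_r. \tag{2}$$
For a word $c$, the set $Q=\bar c$ has this property exactly when $c\in K$. So (2) describes $M$ different functions of $Q$. We will make left turns play the role of the universal quantifiers. Each word $c_j$ travels along its own path in a tree, which keeps the treewidth at $O(\ell)$. Since the vtree is not known in advance, every leaf of the tree must be able to play every role.

**Variables.** Take a forest of $B$ complete 16-ary trees of height $2h$, numbered $0,\dots,B-1$. Leaves have height 0. A subtree rooted at height $h$ is a *district*. We encode sets by their characteristic vectors and tree numbers by $\lceil\log B\rceil\le2\ell$ bits.

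- Every node $v$ has two sets $U_v,D_v\subseteq\Omega$ (up and down), three bits $\mathsf{turn}_v,\mathsf{mark}_v,\mathsf{tok}_v$, and a four-bit pointer $\mathsf{next}_v$.
- Every leaf $v$ also has sets $A_v,Q_v\subseteq\Omega$, a set $J_v\subseteq[\ell]$, and a number $I_v$.
- The *global* variables are two numbers $I,I'$ and five bits $\mu_1,\dots,\mu_5$.

The *block* $Z_v$ consists of the variables of $v$ and of its descendants. Its height is the height of $v$. A node is *marked* if $\mathsf{mark}_v=1$, and *has the token* if $\mathsf{tok}_v=1$.

**Constraints.** The first group carries words from leaves to leaves. We call its conjunction $W$.

- **(W1)** Each of $U_v$ and $D_v$ is empty or a word.
- **(W2)** If $v$ is a root, then $U_v=\emptyset$. If $v$ has parent $v'$, then $U_v\subseteq D_{v'}$ when $\mathsf{turn}_v=1$, and $U_v\subseteq U_{v'}$ when $\mathsf{turn}_v=0$.
- **(W3)** If $v$ is internal and $\mathsf{next}_v$ selects its child $v'$, then $D_v\subseteq D_{v'}$.

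The second group allows only one district to use the sets $A_v$ and $Q_v$.

- **(M1)** The parent of a marked node is marked. If the root of tree $i$ is marked, then $I'=i$.
- **(M2)** A node of height greater than $h$ has at most one marked child. All children of a marked node of height at most $h$ are marked.
- **(M3)** A marked node $v$ of height $h$ has $U_v=\emptyset$.
- **(M4)** An unmarked leaf has $A_v=Q_v=\emptyset$. A marked leaf has $I_v=I$ and $A_v\subseteq D_v$, and has $A_v\neq\emptyset$ if $D_v\ne\emptyset$.

The third group allows only one leaf to use $J_v$.

- **(J1)** If a node has the token, so does its parent. At most one child of any node has the token. If the root of tree $i$ has the token, then $I=i$.
- **(J2)** Every leaf has $J_v\ne[\ell]$. A leaf without the token has $J_v=\emptyset$.

Let $H_0$ be the conjunction of the three groups. We obtain $H$ by adding, for each $(i,b)\in\Omega$, the *long clause*
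$$\bigvee_{v\text{ leaf}}\big((i,b)\in A_v\ \vee\ (i,b)\in Q_v\ \vee\ i\in J_v\big).$$

Finally, let $E_\lambda$ say that within each block of height $\lambda$, all variables have the same value. We define
$$
\begin{aligned}
F_{r,\ell}={}&(\mu_1\vee\dots\vee\mu_5)\wedge(\mu_1\to E_0)\wedge(\mu_2\to E_h)\wedge(\mu_3\to E_{2h})\\
&\wedge\big(\mu_4\to (W\wedge\text{no node is marked})\big)\wedge(\mu_5\to H).
\end{aligned}
$$
An implication from $\mu_i$ is encoded by adding $\neg\mu_i$ to each clause. The first four alternatives serve only to constrain the vtree. Disjunctions of equality constraints have been used for this purpose before; see for example [14, Theorem 5]. The clause encoding is given in the appendix.

**Lemma 5** $(\star)$. *The formula $F_{r,\ell}$ has $2^{\Theta(r)}$ variables, size $2^{\Theta(r)}$ and incidence treewidth $O(\ell)$. Without its $2\ell$ long clauses, it has primal treewidth $O(\ell)$.*

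**Lemma 6.** *In a model of $W$, if $U_a$ is a word $c$ at a leaf $a$, then $D_b=c$ at some leaf $b$. In a model of $H_0$ with a marked leaf $a$, the marked leaves are exactly those of the district of $a$, and such a leaf $b$ can be found in that district.*

*Proof.* An inclusion between words is an equality. By (W2), the word moves upward through the sets $U_v$ until it enters a set $D_v$, which happens at the latest at the root. By (W3), it then moves down to a leaf.

By (M1), all marked nodes lie in one tree. By (M2), only one node of height $h$ is marked, and its whole district is marked. By (M3), the word enters a set $D_v$ at the latest at the root of this district. ∎

Conversely, suppose we are given $r$ node-disjoint paths, the $j$-th from a leaf $a_j$ to another leaf $b_j$. Let $K=\{c_1,\dots,c_r\}$ be a set of words, listed lexicographically. The *routing of $K$* is the following assignment. On the $j$-th path, it sets $U_v=c_j$ before the highest node and $D_v=c_j$ from the highest node on, and it sets $\mathsf{turn}$ and $\mathsf{next}$ to follow the path. All other variables are 0. The routing satisfies $W$, and $b_1,\dots,b_r$ are its only leaves with $D_v\neq\emptyset$.

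## 5 A lower bound for every vtree

**Theorem 7.** *Let $r,\ell\ge2$ with $r\le2^\ell$ and $\ell\le2^r$. Every compressed SDD computing $F_{r,\ell}$, on any vtree, has size at least $\frac12\binom{2^\ell}{r}-1$.*

Fix a compressed SDD for $F=F_{r,\ell}$ and its vtree $T$. By (1), it suffices to find a node $t$ with $|\mathcal G_t|\ge M$. For the rest of the section we assume, toward a contradiction, that
$$|\mathcal G_t|<M\quad\text{for every node } t \text{ of } T. \tag{3}$$

**Constraints on the vtree.** We begin with two fooling sets.

**Lemma 8.** *Let $t$ be a node of $T$.*

1. *For each $\lambda\in\{0,h,2h\}$, the node $t$ splits fewer than $B$ blocks of height $\lambda$.*
2. *The forest has no $r$ node-disjoint paths from leaves $a_j$ with $Z_{a_j}\subseteq X_t$ to leaves $b_j$ with $Z_{b_j}\cap X_t=\emptyset$.*

*Proof.* Suppose that $t$ splits $B$ blocks of height $\lambda$. Set the bit $\mu_i$ that selects $E_\lambda$ to 1, make each of these blocks constantly 0 or constantly 1, and set all other variables to 0. This gives $2^B\ge M$ models. Combining two distinct ones across $X_t$ makes some block nonconstant, so Corollary 4 contradicts (3).

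Suppose that the paths in the second item exist. The routings of the $M$ sets of $r$ words, with $\mu_4$ changed to 1, are models of $F$. Combine the model for $K$ on $X_t$ with the model for $K'$ outside $X_t$. The sets $U_{a_j}$ are then the words of $K$, and the nonempty sets $D_v$ at leaves are the words of $K'$. By Lemma 6, this is a model only if $K\subseteq K'$, that is, $K=K'$. Again Corollary 4 contradicts (3). ∎

To find disjoint paths, we use the classical argument that complete ternary trees have large pathwidth. Let $N$ be a set of forest nodes of equal height. We call $N$ *0-branching* if it is nonempty. We call it *$(j+1)$-branching* if some node has three children whose subtrees each contain a $j$-branching subset of $N$.

**Lemma 9** $(\star)$.

1. *A set of more than $3^d16^j$ nodes at distance $d$ below a common node is $j$-branching.*
2. *Let $N$ be $j$-branching. Let $\mathcal R$ be a ternary relation such that any three distinct elements of $N$ satisfy $\mathcal R$ in some order. Then there are distinct $u,a_1,b_1,\dots,a_j,b_j\in N$ such that $\mathcal R(u,a_i,b_i)$ holds for all $i$, and the paths from $a_i$ to $b_i$ are node-disjoint and avoid $u$.*

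For a forest node $v$, let $\mathsf{top}(v)$ be the lowest node $t$ of $T$ with $Z_v\subseteq X_t$. It is internal, and both of its children split $Z_v$. The top of a district is the top of its root.

**Lemma 10.** *Let $\lambda\in\{0,h\}$. Below every forest node of height $\lambda+h$, there is an $r$-branching set of nodes of height $\lambda$ whose tops are pairwise incomparable.*

*Proof.* Consider the $16^h$ descendants of height $\lambda$. Draw an arc from $v$ to $v'\ne v$ if a child of $\mathsf{top}(v)$ splits $Z_{v'}$. By Lemma 8, all outdegrees are less than $2B$. Every subgraph therefore has a vertex of total degree less than $4B$, so the graph is $4B$-colourable. Since $4B\le16^r$, it has an independent set $N_0$ of size at least $16^{h-r}$.

Let $v,v'\in N_0$ be distinct. Their tops differ, because the children of $\mathsf{top}(v')$ split $Z_{v'}$. Moreover, if $Z_{v'}$ meets $X_{\mathsf{top}(v)}$, then it lies entirely below one child of $\mathsf{top}(v)$. Hence $Z_{v'}$ is disjoint from $X_{\mathsf{top}(v)}$ whenever $\mathsf{top}(v')$ is a proper ancestor of $\mathsf{top}(v)$.

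Order $N_0$ by the ancestor relation on tops. This order has a chain or an antichain $N$ with
$$|N|\ge\sqrt{|N_0|}\ge4^{h-r}>3^h16^r,$$
where the last inequality uses $h=16r$ and $(4/3)^{16}>64$. By Lemma 9, $N$ is $r$-branching.

Suppose that $N$ is a chain. Apply Lemma 9 with $\mathcal R(u,a,b)$ meaning that $\mathsf{top}(a)$ is below $\mathsf{top}(u)$ and $\mathsf{top}(b)$ is above it. We get $r$ disjoint paths from nodes whose blocks are contained in $X_{\mathsf{top}(u)}$ to nodes whose blocks are disjoint from it. Extending both ends of each path down to leaves keeps the paths disjoint and contradicts Lemma 8. So $N$ is an antichain. ∎

**Choosing a path in the vtree.** The path has an upper part, from the root to a node $t_0$, and a lower part starting at $t_0$.

**Lemma 11.** *There are a district $\Delta$ with top $t_0$ and a tree of the forest, numbered $i^*$, such that:*

1. *no variable of tree $i^*$ belongs to $X_{t_0}$;*
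2. *for some leaf $z$ of tree $i^*$, all variables of $Z_z$ lie to the right of $t_0$.*

*Proof.* Choose a district $\Delta$ whose top $t_0$ comes first in the left-to-right postorder of $T$. The top of every district is then $t_0$, an ancestor of $t_0$, or to the right of $t_0$. By Lemma 10 with $\lambda=h$, each tree has two districts with incomparable tops. At least one of these tops is to the right of $t_0$, so every tree has a leaf as in the second item.

In particular, $X_{t_0}$ contains no block of height $2h$, so $t_0$ splits each such block that $X_{t_0}$ meets. There are $B$ such blocks. By Lemma 8, one of them is disjoint from $X_{t_0}$. ∎

Fix $\Delta,t_0,i^*$ and $z$. Lemma 10 with $\lambda=0$ gives an $r$-branching set of leaves of $\Delta$ with pairwise incomparable tops, all below $t_0$. Among any three of these tops, two have their lowest common ancestor strictly below that of all three. Let $\mathcal R(u,a,b)$ mean that these two are $\mathsf{top}(u)$ and $\mathsf{top}(b)$, with $\mathsf{top}(u)$ on the left.

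Lemma 9 now gives leaves $u,a_1,b_1,\dots,a_r,b_r$ of $\Delta$ such that the paths from $a_j$ to $b_j$ are disjoint and avoid $u$. Let $t_0,\dots,t_m$ be the path of $T$ from $t_0$ to $\mathsf{top}(u)$, with $X_i$ and $Y_i$ as in Section 3. The choice of $\mathcal R$ ensures the following.

> **(P)** Each of the blocks $Z_{a_j}$ and $Z_{b_j}$ is removed in a single step. The block $Z_{a_j}$ is removed strictly before $Z_{b_j}$, and $Z_{b_j}$ is removed at a left turn.

For a set $K=\{c_1,\dots,c_r\}$ of words, define $x^K$ from the routing of $K$ along these paths by the following changes:

- mark the nodes of $\Delta$ and their ancestors, and set $I'$ to the number of their tree;
- give the token to $z$ and its ancestors, and set $I=i^*$ and $I_v=i^*$ for all leaves $v$ of $\Delta$;
- set $A_{b_j}=c_j$ for all $j$, and set $Q_u=\Omega$ and $\mu_5=1$.

This assignment satisfies $H_0$, and $Q_u$ satisfies all long clauses. Hence $x^K$ is a model of $F$.

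For $q\subseteq\Omega$, let $\kappa_q$ be the assignment of $Z_u$ with $\mathsf{mark}_u=1$, $I_u=i^*$, $Q_u=q$ and all other variables 0. Every $x^K$ extends $\kappa_\Omega$.

**The upper part of the path.** Let $L$ and $R$ be the sets of variables to the left and to the right of $t_0$. Define
$$g^K_0=\exists R.\,F[x^K|_L].$$
This function belongs to $\mathcal G_{t_0}$: on the way from the root to $t_0$, apply item 1 of Lemma 2 at right turns and item 3 at left turns.

Let $y\in2^{X_0}$ extend some $\kappa_q$. We call $y$ *$K$-admissible* if $y\times x^K|_L$ extends to a model of $H_0$ with $(\mu_1,\dots,\mu_5)=(0,0,0,0,1)$. The sets $Q_v$ and $A_v$ occur in $H_0$ only in (M4). Admissibility is therefore unaffected by:

- changing $Q_u$;
- changing $A_v$, at a marked leaf of $\Delta$, from one nonempty subset of $D_v$ to another.

Let $\Sigma(y)$ be the union of $A_v\cup Q_v$ over the leaves $v$ of $\Delta$. It is determined by $y$, because all variables of $\Delta$ lie in $X_0$.

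**Lemma 12.** *Let $y\in2^{X_0}$ extend some $\kappa_q$. Then $g_0^K(y)=1$ if and only if $y$ is $K$-admissible and $\Sigma(y)$ clashes.*

*Proof.* Suppose that $y\times x^K|_L$ extends to a model of $F$. Since $\mathsf{mark}_u=1$ and $\mathsf{tok}_u=0$, the first four alternatives in $F$ fail. Thus $\mu_5$ is the only selector bit set to 1, and $H$ holds. In particular, $y$ is admissible.

By (J1) and (J2), at most one set $J_v$ is nonempty, so some $i\in[\ell]$ lies in none of them. By Lemma 6 and (M4), the sets $A_v$ and $Q_v$ are empty outside $\Delta$. The long clauses for $(i,0)$ and $(i,1)$ then force both elements into $\Sigma(y)$.

Conversely, take an extension witnessing admissibility, and suppose that $(i,0),(i,1)\in\Sigma(y)$. Since $u$ is marked, $I=i^*$, so no node outside tree $i^*$ has the token. Inside tree $i^*$, reset all variables $\mathsf{tok}_v$ and $J_v$ to their values in $x^K$, and then set $J_z=[\ell]\setminus\{i\}$.

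This changes no variable of $X_0$, by Lemma 11. It changes no variable of $L$, because the extension already agrees with $x^K$ on $L$ and $Z_z\subseteq R$. The new assignment satisfies $H_0$ and all long clauses, so $g_0^K(y)=1$. ∎

**The lower part of the path.** Let $g_0^K,\dots,g_m^K$ be the trace of $g_0^K$ along $x^K$. For a word $c$, let $y^{K,c}$ be $x^K|_{X_m}$ with $Q_u$ changed to $\bar c$. The next two lemmas show that $g_m^K$ behaves like property (2) on these assignments.

**Lemma 13.** *If $c\in K$, then $g_m^K(y^{K,c})=1$.*

*Proof.* Write $g_i=g_i^K$. Let $c=c_j$, and let $i$ be the step at which $Z_{a_j}$ is removed. We claim that
$$g_i[\kappa_{\bar c}]=g_i[\kappa_\Omega]. \tag{4}$$
Given (4), Lemma 3(c) yields $g_m[\kappa_{\bar c}]=g_m[\kappa_\Omega]$, and Lemma 3(a) finishes the proof.

To prove (4), let $\rho$ be an assignment of $X_i\setminus Z_u$. We may assume that $g_i(\rho\times\kappa_q)=1$ for some $q\in\{\bar c,\Omega\}$, since otherwise both sides of (4) are 0 at $\rho$. By Lemmas 3(b) and 12, the assignment
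$$y=x^K|_{X_0\setminus X_i}\times\rho\times\kappa_q$$
is admissible. It has $U_{a_j}=c$, because $Z_{a_j}$ has been removed. Since $u$ is marked, Lemma 6 gives a leaf $v$ of $\Delta$ with $D_v=c$ in $y$. We have $v\ne u$, because $\kappa_q$ sets $D_u=\emptyset$.

We show that the $\ell$ variables of $D_v$ that are true in $y$ are all assigned by $\rho$.

- If $v\notin\{b_1,\dots,b_r\}$, then $x^K$ sets $D_v=\emptyset$. So none of these variables lies in $X_0\setminus X_i$.
- If $v=b_{j'}$, then by (P) its block is either entirely assigned by $\rho$ or entirely removed. If it were removed, we would have $c_{j'}=c$ and hence $j'=j$. But $Z_{b_j}$ is removed after step $i$.

Thus $\rho$ alone forces $D_v\supseteq c$. In every admissible extension of $\rho\times\kappa_{\bar c}$, the leaf $v$ is marked and $\emptyset\ne A_v\subseteq D_v=c$. Hence $Q_u\cup A_v$ clashes. In every extension of $\rho\times\kappa_\Omega$, the set $Q_u$ itself clashes. Since admissibility does not depend on $Q_u$, Lemma 12 gives
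$$g_0[\rho\times\kappa_{\bar c}]=g_0[\rho\times\kappa_\Omega].$$
By Lemma 3(c) with $V=X_i$, the function $g_i$ has the same value on these two assignments. This proves (4). ∎

**Lemma 14.** *Let $K$ and $K'$ be sets of $r$ words and let $c\notin K'$ be a word. Then $g_m^{K'}(y^{K,c})=0$.*

*Proof.* Write $g_i=g_i^{K'}$, $x=x^{K'}$ and $K'=\{c'_1,\dots,c'_r\}$. Obtain $\tilde x$ from $x$ by setting $A_{b_j}=c'_j\setminus c$ for every $j$. These sets are nonempty because $c'_j\ne c$. Put
$$y_i=\tilde x|_{X_i\setminus X_m}\times y^{K,c}.$$

We show that $g_i(y_i)=1$ implies $g_{i-1}(y_{i-1})=1$. If no block $Z_{b_j}$ is removed at step $i$, then $x$ and $\tilde x$ agree on $Y_i$, and this is Lemma 3(b).

Otherwise step $i$ is a left turn, by (P). Let $V\subseteq X_{i-1}$ be the union of $Z_u$ and the blocks $Z_{b_j}$ removed at this step. Both $x|_V$ and $\tilde x|_V$ have $Q_u=\Omega$, and their differences do not affect admissibility. Lemma 12 gives $g_0[x|_V]=g_0[\tilde x|_V]$. By Lemma 3(c) and (a),
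$$g_{i-1}(\tilde x|_{Y_i}\times x|_{X_i})=g_{i-1}(x|_{X_{i-1}})=1.$$
At a left turn, $g_i(y_i)=1$ means that $g_{i-1}[y_i]=g_{i-1}[x|_{X_i}]$. Evaluating both functions at $\tilde x|_{Y_i}$ gives $g_{i-1}(y_{i-1})=1$.

It remains to see that $g_0(y_0)=0$. In $y_0$ we have $Q_u=\bar c$ and $A_{b_j}\subseteq\bar c$ for all $j$. All other sets $A_v$ and $Q_v$ are empty, since they are empty in both $\tilde x$ and $x^K$. So $\Sigma(y_0)=\bar c$ does not clash, and Lemma 12 applies. ∎

*Proof of Theorem 7.* Let $K\ne K'$ be sets of $r$ words and choose $c\in K\setminus K'$. By Lemmas 13 and 14, the functions $g_m^K$ and $g_m^{K'}$ differ at $y^{K,c}$. Hence $\mathcal G_{t_m}$ contains $M$ distinct functions, contradicting (3). ∎

## 6 Incidence treewidth

We first give the upper bounds against which Theorem 7 is measured. The first two combine Darwiche's construction for primal treewidth [11] with the usual dynamic programming for incidence treewidth [18]. Once the variables of a bag are fixed, an assignment of the variables below it has one of $2^{O(k)}$ types. An uncompressed SDD needs only a few simple sets of types, whereas for a compressed one we allow all sets. The third bound is the standard route through pathwidth and OBDD.

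**Theorem 15** $(\star)$. *A CNF formula of size at most $n$ and incidence treewidth at most $k$, with $n\ge2$ and $k\ge1$, has*

1. *an SDD of size $2^{O(k)}n$;*
2. *a compressed SDD of size $2^{2^{O(k)}}n$;*
3. *an OBDD, and hence a compressed SDD, of size $n^{O(k)}$.*

For a formula $F$, consider the smallest size of its canonical SDD over all vtrees. Let $s(n,k)$ be the maximum of this quantity over all CNF formulas of size at most $n$ and incidence treewidth at most $k$.

**Theorem 16.** *There are constants $c,\varepsilon>0$ such that the following hold.*

1. *For all sufficiently large $n$ and all $k$ with $c\log\log n\le k\le n^\varepsilon$,*
$$n^{\varepsilon k}\le s(n,k)\le n^{ck}.$$
2. *We have $s(n,k)\le2^{2^{O(k)}}n$. Conversely, if $s(n,k)\le\varphi(k)\,n^d$ for a constant $d$ and all $n,k\ge1$, then $\varphi(k)\ge2^{2^{\varepsilon k}}$ for all sufficiently large $k$.*

*Proof.* The upper bounds are in Theorem 15. By Lemma 5, there is an integer $\gamma$ such that $F_{r,\ell}$ has size at most $2^{\gamma r}$ and incidence treewidth at most $\gamma\ell$. If $2^\ell\ge r^2$, then
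$$\binom{2^\ell}{r}\ge\Big(\frac{2^\ell}{r}\Big)^r\ge2^{r\ell/2}. \tag{5}$$

For the first item, take $r=\lfloor(\log n)/\gamma\rfloor$ and $\ell=\lfloor k/\gamma\rfloor$. With $c$ large enough and $\varepsilon$ small enough, the assumptions on $k$ give $r^2\le2^\ell$ and $\ell\le2^r$. Theorem 7 and (5) yield $s(n,k)\ge2^{r\ell/2-1}-1=n^{\Omega(k)}$.

For the second item, take $\ell=\lfloor k/\gamma\rfloor$, $r=2^{\lfloor\ell/2\rfloor}$ and $n=2^{\gamma r}$. For large $k$,
$$\varphi(k)\ge\big(2^{r\ell/2-1}-1\big)\,2^{-d\gamma r}\ge2^r=2^{2^{\Omega(k)}}.\qquad∎$$

In particular, $s(n,k)$ is polynomial in $n$ when $k$ is a small enough multiple of $\log\log n$, and superpolynomial when $k$ is a large enough multiple. Very few clauses are responsible. By Lemma 5 and Darwiche's theorem, deleting the $O(k)$ long clauses from our formulas leaves a canonical SDD of size $2^{O(k)}n$.

## 7 Comparing canonical SDD with TDD

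**Small TDD for the hard formulas.** Consider a vtree that follows the forest. After the variables below one of its nodes are assigned, the remaining formula depends only on $O(\ell)$ boundary variables, on which long clauses are satisfied, and on which of $O(\ell)$ short clauses over the global variables remain.

**Lemma 17** $(\star)$. *There is a vtree $T^*$, constructible in time polynomial in $\|F_{r,\ell}\|$, such that $\mathsf{fw}(F',T^*)\le2^{O(\ell)}$ for every subset $F'$ of the clauses of $F_{r,\ell}$.*

A single-exponential bound on factor width in terms of incidence treewidth is stated in [8, Section 6]. We prove Lemma 17 directly because the vtree built in the April 2026 version of that paper does not always achieve the bound. It attaches each variable above the highest bag containing it. For $\bigwedge_{i<2^k}(x=i\to y_i)$, with the $k$ bits of $x$ forming the root bag, this produces a node containing exactly the $y_i$, which has $2^{2^k}$ subfunctions.

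**Theorem 18.** *There are two infinite families of CNF formulas, with explicit vtrees, on which bottom-up compilation into TDD takes polynomial time under every clause order. Writing $n$ for the size of the formula:*

1. *in the first family, every compressed SDD, on any vtree, has size $n^{\Omega(\log n)}$;*
2. *in the second family, the TDD has size $n(\log n)^{O(1)}$, and every compressed SDD, on any vtree, has size $n^{\Omega(\log\log n)}$.*

*Proof.* For $r\ge4$, take $F_{r,\ell}$ with $\ell=r$ for the first family and $\ell=\lceil2\log r\rceil$ for the second. In both cases $n=2^{\Theta(r)}$. By Lemma 17, all subformulas have factor width $n^{O(1)}$ in the first case and $(\log n)^{O(1)}$ in the second. Theorem 1 gives the claims on TDD. Theorem 7 and (5) give the lower bounds. ∎

These lower bounds concern the final result of compilation. They therefore apply to every compiler that outputs canonical SDD, however it orders the clauses or changes the vtree.

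**Succinctness.** We can now answer the question of [8].

**Corollary 19.** *Over all functions with a TDD of size at most $N$, the worst-case size of the smallest canonical SDD is $N^{\Theta(\log N)}$. Neither of the two languages polynomially simulates the other.*

*Proof.* For the lower bound, take $F_{r,r}$ with $r$ a sufficiently small multiple of $\log N$.

For the upper bound, a satisfiable TDD of size $N$ has at most $N+1$ variables, and it has width $O(N)$ once unused gates are deleted. By [2, Theorem 9], a TDD of width $w$ over $n$ variables has an equivalent OBDD of size $(nw)^{O(\log n)}$. Reducing this OBDD gives a canonical SDD of size $N^{O(\log N)}$.

Finally, TDD do not polynomially simulate canonical SDD by [8, Section 7], which builds on [3]. ∎

## 8 Conclusion

We have shown that the freedom to choose a vtree does not remove the cost of making an SDD canonical, even on CNF formulas that compile bottom-up into TDD in polynomial time. For TDD, and for incidence treewidth in the range of Theorem 16, the worst-case size is the one obtained by passing through OBDD, up to constants in the exponent.

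Several questions remain. Our constants are large and have not been optimized, so it would be useful to know whether the same accumulation of primes occurs on practical instances with long clauses. The threshold for polynomial size is located only within a constant factor of $\log\log n$. Finally, the lower bound concerns representations of the function itself. Splitting long clauses with new variables can restore small primal treewidth, and one may ask how few new variables suffice to obtain small canonical SDD.

## References

1. P. Beame and V. Liew. New limits for knowledge compilation and applications to exact model counting. *UAI*, 2015.
2. C. Berkholz, M. Micun and I. Razgon. Restructuring Tree Decision Diagrams. arXiv:2609.21842, 2026.
3. S. Bova. SDDs are exponentially more succinct than OBDDs. *AAAI*, 2016.
4. S. Bova, F. Capelli, S. Mengel and F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*, 2016.
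5. S. Bova and S. Szeider. Circuit treewidth, sentential decision, and query compilation. *PODS*, 2017.
6. R. E. Bryant. Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers* 35(8), 1986.
7. A. Calì, F. Capelli and I. Razgon. Non-FPT lower bounds for structural restrictions of decision DNNF. arXiv:1708.07767, 2017.
8. F. Capelli, Y. Choi, S. Mengel, M. Muñoz and G. Van den Broeck. A canonical generalization of OBDD. arXiv:2604.05537, April 2026.
9. A. Choi and A. Darwiche. Dynamic minimization of Sentential Decision Diagrams. *AAAI*, 2013.
10. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.
11. A. Darwiche. SDD: A new canonical representation of propositional knowledge bases. *IJCAI*, 2011.
12. A. Darwiche and P. Marquis. A knowledge compilation map. *Journal of Artificial Intelligence Research* 17, 2002.
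13. A. de Colnet and S. Szeider. Factor rank: A canonical algebraic generalization of Tree Decision Diagrams. arXiv:2611.10842, 2026.
14. D. Kahdian, O. Broadrick, G. Van den Broeck and R. Geh. A tractable circuit zoo. arXiv:2612.41599.
15. E. Korach and N. Solel. Tree-width, path-width, and cutwidth. *Discrete Applied Mathematics* 43(1), 1993.
16. T. Pipatsrisawat and A. Darwiche. A lower bound on the size of decomposable negation normal form. *AAAI*, 2010.
17. I. Razgon. On OBDDs for CNFs of bounded treewidth. *KR*, 2014.
18. M. Samer and S. Szeider. Algorithms for propositional model counting. *Journal of Discrete Algorithms* 8(1), 2010.
19. G. Van den Broeck and A. Darwiche. On the role of canonicity in knowledge compilation. *AAAI*, 2015.
20. H. Vinall-Smeeth. Structured d-DNNF is not closed under negation. *IJCAI*, 2024.

## A Omitted proofs

### Proof of Lemma 2

Negating $g$ negates its subfunctions and preserves the partition of $2^{X_{t'}}$ that they induce. For the first two items, we may therefore assume that $g$ is constant or is computed by a gate respecting $t$. The constant case is immediate, and there are three others.

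- The gate is a decision gate attached to $t$. Each $g[\alpha]$ is then one of its subs. Since the subs are distinct, the set $\{\alpha:g[\alpha]=s\}$ is one prime or is empty.
- The gate respects $t'$. Each $g[\alpha]$ is then constant, and the sets in item 2 are $g$, $\neg g$ or empty.
- The gate respects $t''$. Each $g[\alpha]$ is then the function of the gate, and the sets in item 2 are constant functions.

Item 3 follows by taking $s=0$ in item 2 and negating. ∎

### Proof of Lemma 5

We specify the clauses.

- Inclusions, equalities and emptiness conditions are encoded bit by bit. The negated literals of their guards, of which there are constantly many, are added to each clause.
- Conditions of the form "at most one child" use one clause for each pair of children.
- That a set $S$ is empty or a word is expressed by the clauses $(i,0)\notin S\vee(i,1)\notin S$ and $\omega\notin S\vee(i,0)\in S\vee(i,1)\in S$, for all $i\in[\ell]$ and $\omega\in\Omega$.
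- The last condition of (M4) uses, for each $\omega\in\Omega$, the clause $\neg\mathsf{mark}_v\vee\omega\notin D_v\vee\bigvee_{\omega'}(\omega'\in A_v)$.
- The condition $J_v\ne[\ell]$ is one clause.
- For $E_\lambda$, at each node $v$ of height at most $\lambda$, we equate $\mathsf{mark}_v$ with every other variable of $v$ and with the marks of its children.

This encoding has two properties, which we also use for Lemma 17.

- **(E1)** The non-global variables of a clause that is not long belong to a single forest node and its children.
- **(E2)** Every clause other than $\mu_1\vee\dots\vee\mu_5$ contains exactly one selector literal $\neg\mu_i$ and at most one literal on the bits of $I$ and $I'$.

The forest has $\Theta(r\ell\,2^{128r})$ nodes. Each has $O(\ell)$ variables and contributes $O(\ell^2)$ literal occurrences. Since $\ell\le2^r$, the number of variables and the size are both $2^{\Theta(r)}$.

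For each forest node, form a bag containing its variables, those of its children, and the global variables. Connect these bags as in the forest, and join the roots to one further bag of global variables. By (E1), this is a decomposition of width $O(\ell)$ of the primal graph without the long clauses.

For the incidence graph, attach a new bag for each clause that is not long, consisting of that clause and a copy of a bag containing its variables. Then add the $2\ell$ long clauses to every bag. The width remains $O(\ell)$. ∎

### Proof of Lemma 9

The first item is a counting argument in the style of the Sauer–Shelah lemma. We show that a set $N$ at distance $d$ below $v$ that is not $j$-branching has at most $3^d16^j$ elements. This is clear if $j=0$ or $d=0$.

Otherwise, divide $N$ among the subtrees of the 16 children of $v$. No part is $j$-branching, and at most two parts are $(j-1)$-branching. By induction on $d$,
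$$|N|\le2\cdot3^{d-1}16^j+16\cdot3^{d-1}16^{j-1}=3^d16^j.$$

For the second item, we use induction on $j$. If $j=0$, take any $u\in N$. Otherwise, consider three sibling subtrees containing $(j-1)$-branching subsets of $N$. Induction gives a distinguished node and $j-1$ paths inside each of them. Name the three distinguished nodes $u,a,b$ so that $\mathcal R(u,a,b)$ holds. Keep the $j-1$ paths that came with $u$, and add the path from $a$ to $b$. The new path does not enter the sibling subtree containing $u$, so it avoids $u$ and the other paths. ∎

### Proof of Theorem 15

Let $F$ be the formula. Take a nice tree decomposition of its incidence graph, of width at most $k$ and with $O(kn)$ nodes [10, Chapter 7]. Its root and leaf bags are empty. Each internal node introduces one vertex, forgets one vertex, or joins two children that have the same bag as itself.

For a node $d$, let $V_d$ and $F_d$ be the variables and clauses that occur below $d$ but not in its bag. Every variable of $F_d$ lies in $V_d$ or in the bag. Every clause with a variable in $V_d$ lies in $F_d$ or in the bag. At a join, $V_d$ and $F_d$ are the disjoint unions of the corresponding sets of the children. We say that a partial assignment satisfies a clause if it makes one of its literals true.

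For $V_d\ne\emptyset$, we define a vtree $T_d$ over $V_d$.

- If $d$ forgets a variable $x$, then $T_d$ has the leaf $x$ on the left and the vtree of the child on the right. It is just the leaf $x$ if $V_d=\{x\}$.
- If $d$ joins $d_1$ and $d_2$, and both $V_{d_1}$ and $V_{d_2}$ are nonempty, then $T_d$ has left subtree $T_{d_1}$ and right subtree $T_{d_2}$.
- Otherwise, $T_d$ is inherited from the child with a nonempty variable set. At a join, we call that child $d_2$.

We will define families $\mathcal H_d$ of functions over $V_d$, containing $F$ at the root, such that every $g\in\mathcal H_d$ satisfies the following.

- (i) If $d$ introduces a vertex or forgets a clause, then $g$ belongs to the family of the child.
- (ii) If $d$ forgets a variable $x$, then $g[x/0]$ and $g[x/1]$ belong to the family of the child.
- (iii) If $d$ is a join, then $2^{V_{d_1}}$ is partitioned into at most $2^{k+2}$ members of $\mathcal H_{d_1}$, on each of which $g[\alpha]$ is a fixed member of $\mathcal H_{d_2}$.

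Building gates for these families from the leaves upward then gives an SDD for $F$ of size $O(kn\,2^k\max_d|\mathcal H_d|)$.

**Item 1.** Let $\beta$ assign the variables in the bag of $d$, and let $P$ and $N$ be disjoint sets of clauses in that bag. Let $e_{\beta,P,N}$ accept $\alpha\in2^{V_d}$ if $\alpha\times\beta$ satisfies $F_d$, and $\alpha$ satisfies all clauses of $P$ and none of $N$. Let $\mathcal H_d$ consist of these functions, their negations and the constants. It has $2^{O(k)}$ members. It suffices to check (i)–(iii) for $g=e_{\beta,P,N}$.

An introduced variable does not occur in $F_d$. An introduced clause has no variable in $V_d$, so it makes $g$ zero if it is in $P$ and can be ignored otherwise. A forgotten clause is ignored if $\beta$ satisfies it, and is added to $P$ otherwise. This proves (i).

For (ii), the function $g[x/b]$ is zero if setting $x=b$ satisfies a clause of $N$. Otherwise, add this value to $\beta$ and remove from $P$ the clauses that it satisfies.

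For (iii), let $\mathcal C$ be the set of clauses in the bag. Partition the assignments of $V_{d_1}$ into $\neg e_{\beta,\emptyset,\emptyset}$ and the functions $e_{\beta,S,\mathcal C\setminus S}$ for $S\subseteq\mathcal C$, omitting empty parts. On the first part, the subfunction is zero. On the part for $S$, it is zero if $S\cap N\ne\emptyset$, and it is $e_{\beta,P\setminus S,N}$ otherwise.

**Item 2.** The *$\beta$-type* of $\alpha\in2^{V_d}$ records whether $\alpha\times\beta$ satisfies $F_d$, and which clauses of the bag $\alpha$ satisfies. There are at most $2^{k+2}$ types. Let $\mathcal H_d$ contain every function that, for some $\beta$, depends only on the $\beta$-type. Then $|\mathcal H_d|\le2^{k+1}2^{2^{k+2}}$.

In case (i), for fixed $\beta$, the type at $d$ is determined by the type at the child. In case (ii), it is determined by the value of $x$ and the type at the child, with that value added to $\beta$.

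At a join, the $\beta$-type is determined by the $\beta$-types at the two children. Hence every $g[\alpha]$ lies in $\mathcal H_{d_2}$. Moreover, each set $\{\alpha:g[\alpha]=s\}$ is a union of $\beta$-types, and so lies in $\mathcal H_{d_1}$. Taking the nonempty such sets as primes gives a compressed gate. In case (ii), we use a single pair with prime 1 when the two subfunctions coincide. The whole SDD is then compressed.

**Item 3.** The incidence graph has $O(n)$ vertices, so it has a path decomposition of width $O(k\log n)$ [15]. Order the variables by the first bag in which they occur.

Consider a proper prefix $Y$ of this order, and let $\mathcal B$ be the first bag containing the next variable. A clause with a variable outside $Y$ either belongs to $\mathcal B$ or occurs only in later bags. In the latter case, all of its variables in $Y$ belong to $\mathcal B$. Thus, for $\tau\in2^Y$, the function $F[\tau]$ is zero or is determined by the values of $\tau$ in $\mathcal B$ and the clauses of $\mathcal B$ that $\tau$ satisfies.

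There are therefore at most $2^{|\mathcal B|}+1=n^{O(k)}$ subfunctions for each prefix, and the reduced OBDD has size $n^{O(k)}$. ∎

### Proof of Lemma 17

We build a vtree over each block $Z_v$ recursively. Join the vtrees of the children of $v$ one at a time, and then add the variables of $v$ one at a time. To finish $T^*$, join the vtrees of the $B$ trees one at a time, and then add the global variables.

A leaf of $T^*$ has at most two subfunctions, so let $t$ be internal. If $t$ was created while processing a forest node $v$, let $V$ consist of the variables of $X_t$ that belong to $v$ or to one of its children. If $t$ was created in the final stage, let $V$ consist of the global variables in $X_t$. In both cases, $|V|=O(\ell)$.

Let $\tau\in2^{X_t}$. The clauses of $F'$ fall into three classes.

- The effect of $\tau$ on the long clauses is determined by which of them it satisfies. There are at most $2^{2\ell}$ possibilities.
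- Its effect on the other clauses that have no variable in $X_t\setminus V$ is determined by $\tau|_V$.
- Each remaining clause has all of its non-global variables in $X_t$, by (E1). By (E2), it is either satisfied or reduced to a clause with at most one literal $\neg\mu_i$ and at most one literal on $I$ or $I'$. There are $O(\ell)$ such clauses, including the empty one, and hence $2^{O(\ell)}$ possible sets of them.

These three pieces of information determine $F'[\tau]$, so $F'$ has $2^{O(\ell)}$ subfunctions at $t$. ∎
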